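# B-stationary points of random strongly convex quadratic MPECs in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for mathematical programs with equilibrium constraints (MPECs) move between convex pieces of the feasible set under the guidance of multipliers. Their convergence theory gives no polynomial bound on the number of pieces visited. We prove such a bound for random problems. Take a strongly convex quadratic objective on $\mathbb R^n$ with bounded condition number, and $N\le(1-\gamma)n$ affine constraint functions with independent Gaussian gradients, paired in any way into complementarity constraints. Let the remaining data be polynomially bounded, with Gaussian noise of at least inverse polynomial size on the constant terms. Then a randomized decomposition method finds an exact B-stationary point, with high probability, in polynomially many real operations. The degree of the polynomial is an absolute constant. The main tool is a deterministic rule for freezing complementarity pairs. It converges linearly from any starting point when the well-conditioned Hessian, in constraint coordinates, is a diagonal matrix plus a term of bounded Frobenius norm plus a term of spectral norm at most a small multiple of $1/\log N$. In the worst case, by contrast, the problem is CLS-hard even for condition number at most 120.

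**Key words.** MPEC, complementarity constraints, B-stationarity, decomposition method, average-case complexity

**AMS subject classifications.** 90C33, 90C20, 90C60

## 1. Introduction

The subject of this paper is the MPEC

$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Hx+b^\top x\quad\text{subject to}\quad P^\top x+u\in\mathcal C,\tag{1.1}$$

where $H$ is positive definite and $P\in\mathbb R^{n\times N}$. The indices $1,\dots,N$ are partitioned into *blocks*, each a singleton or a pair, and

$$\mathcal C=\{z\ge0:\ z_az_{a'}=0\text{ for every pair }\{a,a'\}\}.$$

Singletons are ordinary inequalities and pairs are complementarity constraints. With $m$ pairs, the feasible set is a union of $2^m$ polyhedral pieces.

Suppose $P$ has rank $N$, so that the linear independence constraint qualification MPEC-LICQ holds everywhere. Minimizing over $x$ with $z=P^\top x+u$ fixed reduces (1.1) to

$$\min_{z\in\mathcal C}\ f(z)=\tfrac12z^\top Qz+c^\top z.\tag{1.2}$$

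Here $Q$ is any positive multiple of $(P^\top H^{-1}P)^{-1}$ and $c=-Q(u-P^\top H^{-1}b)$. The gradient $\xi=Qz+c$ is the scaled multiplier vector. A point $z\in\mathcal C$ is B-stationary exactly when it is strongly stationary [18], that is,

$$\xi_a=0\ \text{ if }z_a>0,\qquad \xi_a\ge0\ \text{ if }z\text{ vanishes on the block of }a.\tag{1.3}$$

Since $f$ is convex, these points are the local minimizers.

Giallombardo and Ralph [12] showed how to select pieces from the signs of subproblem multipliers so that, under MPEC-LICQ and upper level strict complementarity, limit points are B-stationary. Their starting point is that such methods can be efficient although the number of pieces is exponential. We ask whether this efficiency can be proved. As for the simplex method, the natural first setting is that of random data.

### 1.1. Development of the paper

We count real arithmetic operations, comparisons, square roots and random samples. The algorithm also uses one symmetric eigendecomposition, charged at $O(N^3)$.

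**Theorem 1.1.** *Fix $\kappa\ge1$ and $\gamma\in(0,1)$. Let $N\le(1-\gamma)n$ and $I\preceq H\preceq\kappa I$, and let $P$ have independent $\mathcal N(0,1/n)$ entries. Let $\nu\ge n$ be an integer with $\|b\|\le\nu$. Let $u$ be Gaussian and independent of $P$, with mean of norm at most $\nu$ and covariance between $\nu^{-2}I$ and $I$. There is a randomized algorithm that, given the problem and $\kappa,\gamma,\nu$, returns an exact B-stationary point of (1.1) within $C\nu^{p}$ operations, with probability at least*

$$1-4/\nu-e^{-N}-2e^{-\gamma^2n/32}.$$

*The exponent $p$ is an absolute constant, and $C$ depends only on $\kappa$ and $\gamma$.*

The objective, the pairing and the mean of $u$ may be chosen by an adversary, and the number of pairs may be any fixed fraction of $n$ below one half. The argument also covers every orthogonally invariant distribution of $Q$ with bounded condition number (Proposition 4.2 and Theorem 4.3). Such problems remain combinatorial. In the simplest case the expected number of B-stationary points is $(5/4)^m$, and a piece chosen in advance contains one with probability $(3/4)^m$ (Remark 4.4).

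The difficulty is that a tiny step can make the current branch of a pair unstable. Switching that pair may produce a large step, which destabilizes others. Section 2 controls these cascades by switching early, at a point where the new branch has a margin, and then freezing the pair until the margin is threatened. This gives global linear convergence for Hessians that are close to diagonal in a mixed Frobenius and spectral sense (Theorem 2.4).

The Hessian of a random problem is not close to diagonal. Section 3 therefore uses a random walk of the linear term to leave only $O(N/\log^3N)$ constraints undecided. Section 4 shows that, for random $Q$, every reduced Hessian of that size meets the hypothesis of Section 2. Section 5 shows that conditioning alone cannot give a worst-case polynomial bound unless all of CLS is polynomially solvable.

The constants $p$ and $C$ are very large, and we make no claim of practical efficiency. The theorem concerns the algorithm constructed here, not the trust-search method of [12].

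### 1.2. Brief literature review

Piecewise methods go back to [15], and multiplier-based selection of pieces to [19]. Fukushima and Tseng [11] obtain B-stationary limits without upper level strict complementarity. More recent methods use subproblems with complementarity constraints [14, 17] or sample pieces at random [13]. These works prove asymptotic convergence or finite termination. Iteration bounds for approximate M- and C-stationarity appear in [21]. We know of no earlier polynomial bound for exact B-stationarity on random MPECs with linearly many coupled pairs.

Theorem 1.1 is modelled on the probabilistic analyses of linear programming [1, 4, 20]. Cortild and Cartis [6] study smoothed complexity for continuous problems under convexity or gradient domination. Fearnley, Goldberg, Hollender and Savani [10] prove that finding a KKT point of a nonconvex quadratic program over a box is CLS-complete.

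Several ideas are borrowed. Settling large decisions before small ones underlies the algorithms of [3, 5] for approximate equilibria. The stability of a leader under random-walk perturbations is exploited in [8]. Weighing the number of patterns against the codimension of a degeneracy is the method of [2, 9] for local max-cut. Section 5 adapts the approximation of a square by repeated folding [22].

## 2. A decomposition method with frozen pairs

From now on we scale (1.2) so that

$$\mu I\preceq Q\preceq\tfrac12I,\qquad \mu>0.$$

For a vector $v$ and a block $i$, we write $v_i$ for the subvector and $|v_i|$ for its Euclidean norm. For a set $S$ of blocks or indices, $v_S$ is the corresponding subvector.

### 2.1. Pieces, margins and descent

A *piece* $\sigma$ is an index set containing every singleton and one member of every pair. These are the coordinates allowed to be positive. Put

$$w(z)=z-\nabla f(z)=(I-Q)z-c,$$

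and let $\Pi_\sigma w$ have entries $\max\{w_a,0\}$ for $a\in\sigma$ and zero otherwise. The *residual* of $(z,\sigma)$ is $e=z-\Pi_\sigma w(z)$.

For a pair $i=\{a,a'\}$ with $a\in\sigma$, the *margin* is $\max\{w_a,-w_{a'}\}$. It is a 1-Lipschitz function of $w_i$. We call $\sigma$ *greedy* on $i$ if $w_a\ge w_{a'}$, and *safe* on $i$ if the margin is at least $0.6|w_i|$. A greedy choice has margin at least $|w_i|/\sqrt2$, so it is safe. At a pair where $z$ vanishes, the greedy choice frees the constraint with the smaller multiplier.

**Lemma 2.1.** *If $(z,\sigma)$ has zero residual and, on every pair, $\sigma$ is greedy or has positive margin, then $z$ is B-stationary.*

*Proof.* We have $\xi=z-w$. Zero residual gives (1.3) for the indices in $\sigma$. If $z$ vanishes on $\{a,a'\}$ with $a\in\sigma$, then $w_a\le0$. Either hypothesis then gives $w_{a'}\le0$, so $\xi_{a'}\ge0$. ∎

For a set $S$ of pairs, let $\mathcal C_{\sigma,S}$ be the union of the pieces that agree with $\sigma$ outside $S$. The following subroutine takes $y\in\mathcal C_{\sigma,S}$.

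> **PG**$(y,\sigma,S,\delta)$. Set $z:=y$ and repeat:
> make $\sigma$ greedy for $w(z)$ on the pairs in $S$;
> if $\|z-\Pi_\sigma w(z)\|\le\delta$, return $(z,\sigma)$;
> otherwise set $z:=\Pi_\sigma w(z)$.

Each update is a projection of $w(z)$ onto $\mathcal C_{\sigma,S}$. Its step $d$ therefore satisfies $\nabla f(z)^\top d\le-\frac12\|d\|^2$. Since $Q\preceq\frac12I$, each update lowers $f$ by at least $\delta^2/4$.

**Lemma 2.2.** *Let $(z,\sigma)$ have residual $e$ with $\|e\|\le\varepsilon$. Put $w=w(z)$, $y=\Pi_\sigma w$ and $M=(\varepsilon^2+\|w_S\|^2)^{1/2}$. If $z'\in\mathcal C_{\sigma,S}$ and $f(z')\le f(y)$, then*

$$\|z'-z\|\le4M/\mu,\qquad f(y)-f(z')\le M^2/\mu.$$

*Proof.* We have $\nabla f(y)=(y-w)+(I-Q)e$. On a block outside $S$, the projection inequality gives $(y-w)_i^\top(z'-y)_i\ge0$. Also $\|(y-w)_S\|\le\|w_S\|$. With $t=\|z'-y\|$, it follows that

$$0\ge f(z')-f(y)\ge-\sqrt2Mt+\tfrac\mu2t^2.$$

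This gives the second bound and $t\le2\sqrt2M/\mu$. The first follows from $\|y-z\|\le M$ and $\mu\le\frac12$. ∎

### 2.2. Global linear convergence

Suppose we are given a splitting

$$Q=D+K+E,\qquad \|K\|_F\le h,\qquad\|E\|\le\rho,\tag{2.1}$$

where $D$ is diagonal with entries in $[\mu,1]$. Let $h_i$ be the Frobenius norm of the two rows of $K$ belonging to pair $i$, so that $\sum_ih_i^2\le h^2$. In this section $N$ may be any upper bound on the dimension. Define

$$\theta=\frac{\mu}{2\log_2N+16},\qquad\beta=\frac{32}{\mu^2},\qquad\Gamma=5e^{2\beta^2h^2},\qquad\rho_*=\frac{\mu\theta}{8\Gamma^2}.$$

Write $w^k=w(z^k)$, and let $e^k$ be the residual of $(z^k,\sigma^k)$.

**Algorithm 2.3 (FREEZE).** The input is a point $z^0$, a piece $\sigma^0$ that is safe on every pair, and $\varepsilon_1>0$ with $\|e^0\|\le\theta\varepsilon_1$. For every pair set $r_i:=|w_i^0|$ and $d_i^0:=|e_i^0|$. For $k=1,2,\dots$ perform the following round.

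1. Set $S:=\{i:\ r_i\le\varepsilon_k/\sqrt N\text{ or }d_i^{k-1}>\theta r_i\}$.
2. Write $M(S)=(\varepsilon_k^2+\|w_S^{k-1}\|^2)^{1/2}$. While some pair $i\notin S$ has $r_i<\beta h_iM(S)$, add it to $S$. Let $M_k$ be the final value of $M(S)$.
3. Set $\varepsilon_{k+1}:=\varepsilon_k/(2\Gamma)$ and $(z^k,\sigma^k):=\mathbf{PG}(\Pi_{\sigma^{k-1}}w^{k-1},\sigma^{k-1},S,\theta\varepsilon_{k+1})$.
4. Reset $r_i:=|w_i^k|$ for $i\in S$. For every pair set $d_i^k:=|(E(z^k-z^{k-1}))_i|+|e_i^k|$.

Pairs outside $S$ are *frozen* during the round. Step 1 releases the pairs that are negligibly small or were strongly disturbed through $E$ in the previous round. Step 2 releases those that could be disturbed through $K$ in the present one. The choice $\sigma^0$ greedy is admissible for every $z^0$.

**Theorem 2.4.** *Let $\mu I\preceq Q\preceq\frac12I$, and let (2.1) hold with $\rho\le\rho_*$. For every $c$, the iterates of Algorithm 2.3 converge to a B-stationary point $z^*$, and*

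$$\|z^k-z^*\|\le\frac{8\Gamma\varepsilon_1}{\mu}(2\Gamma)^{-k}\qquad(k\ge0).$$

*Each round makes at most $16\Gamma^4/(\mu\theta^2)$ updates. For fixed $\mu$ and $h$ this is $O(\log^2N)$.*

*Proof.* We prove by induction that

$$M_t\le\Gamma\varepsilon_t\quad(t\ge1),\qquad\|d^t\|\le2\theta\varepsilon_{t+1}\quad(t\ge0).\tag{2.10}$$

The case $t=0$ holds by the choice of $\varepsilon_1$. Assume (2.10) for $t\le k$. Lemma 2.2 gives $\|z^t-z^{t-1}\|\le4M_t/\mu$. Since $M_t\ge\varepsilon_t$, we also have $M_{t+1}\le\Gamma\varepsilon_{t+1}\le M_t/2$ for $1\le t<k$.

*Drift of a frozen pair.* Let $s\le k$ be the last round in which pair $i$ was released, with $s=0$ if there is none. Then $r_i=|w_i^s|$. We claim that

$$|w_i^k-w_i^s|\le r_i/2+d_i^k/\mu.\tag{2.11}$$

Assume $s<k$, the other case being trivial. The pair has the same branch at times $s$ and $k$, so

$$|z_i^k-z_i^s|\le|w_i^k-w_i^s|+|e_i^k|+|e_i^s|.$$

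Insert this in $w^k-w^s=(I-D-K-E)(z^k-z^s)$ and use $\|I-D\|\le1-\mu$. The result is

$$\mu|w_i^k-w_i^s|\le d_i^k+\sum_{t=s}^{k-1}d_i^t+h_i\sum_{t=s+1}^k\|z^t-z^{t-1}\|.$$

The pair was not released in rounds $s+1,\dots,k$. Hence $\varepsilon_{s+1}<\sqrt Nr_i$, and $d_i^t\le\theta r_i$ for $s\le t<k$. Together with (2.10), this gives

$$\sum_{t=s}^{k-1}d_i^t\le\theta r_i\sum_{j\ge0}\min\{1,\,2\sqrt N\,2^{-j}\}\le\theta r_i\left(\tfrac12\log_2N+4\right)=\frac{\mu r_i}4.$$

Step 2 of round $s+1$ gives $h_iM_{s+1}\le r_i/\beta$. Therefore

$$h_i\sum_{t=s+1}^k\|z^t-z^{t-1}\|\le\frac{8h_iM_{s+1}}\mu\le\frac{\mu r_i}4.$$

This proves (2.11).

*Size of the next released set.* Since $\theta\le\mu/16$, inequality (2.11) implies

$$|w_i^k|\le2d_i^k/\theta\ \text{ if }d_i^k>\theta r_i,\qquad|w_i^k|\le2r_i\ \text{ otherwise}.$$

After step 1 of round $k+1$ we thus have $M(S)^2\le(1+16+4)\varepsilon_{k+1}^2$. A pair added in step 2 satisfies $|w_i^k|\le2r_i<2\beta h_iM(S)$, so it multiplies $M(S)^2$ by at most $1+4\beta^2h_i^2$. Each pair is added at most once. Hence

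$$M_{k+1}\le\sqrt{21}\,e^{2\beta^2h^2}\varepsilon_{k+1}\le\Gamma\varepsilon_{k+1}.$$

By Lemma 2.2,

$$\|E(z^{k+1}-z^k)\|\le4\rho\Gamma\varepsilon_{k+1}/\mu=8\rho\Gamma^2\varepsilon_{k+2}/\mu\le\theta\varepsilon_{k+2}.$$

Also $\|e^{k+1}\|\le\theta\varepsilon_{k+2}$. This completes the induction.

*The limit.* Summing $\|z^t-z^{t-1}\|\le4\Gamma\varepsilon_t/\mu$ gives convergence at the stated rate. We check the hypothesis of Lemma 2.1 block by block. The residuals tend to zero. If a pair is released infinitely often, take a subsequence of those rounds with a fixed branch. In the limit that branch is greedy and has zero residual. If a pair is last released in round $s$, then $r_i>0$ and its margin at time $s$ is at least $0.6r_i$. By (2.11) its limiting margin is at least $0.1r_i>0$. So $z^*$ is B-stationary.

Finally, Lemma 2.2 bounds the decrease in round $k$ by $M_k^2/\mu\le4\Gamma^4\varepsilon_{k+1}^2/\mu$, and each update contributes at least $\theta^2\varepsilon_{k+1}^2/4$. ∎

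**Remark 2.5.** Once the error bound is below half the smallest positive entry of $z^*$, thresholding identifies the support $B$ of $z^*$. Then $z_B^*=-Q_{BB}^{-1}c_B$. For rational data and $z^0=0$, Cramer's rule shows that this takes a number of rounds polynomial in the input length.

Global minimization is NP-hard in the same class. With pairs $(z_i',z_i'')$ and an integer vector $a\ne0$, the function

$$\tfrac18\|z-\mathbf 1\|^2+\frac{(a^\top(z'-z''))^2}{16\|a\|^2}$$

has a splitting with $\mu=h=\frac14$ and $E=0$. Its minimum on $\mathcal C$ is $m/8$ exactly when the entries of $a$ can be divided into two groups of equal sum.

## 3. Reducing the number of undecided constraints

In this section $Q$ is any matrix with $\mu I\preceq Q\preceq\frac12I$, and $\nu\ge\max\{N,100,1/\mu\}$ is an integer. We assume that

$$c\text{ is Gaussian, with }\|\mathbb Ec\|\le\nu\text{ and covariance between }\nu^{-2}I\text{ and }I.\tag{3.1}$$

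Set

$$s_\ell=\nu^{-20(\ell+1)}\ \ (0\le\ell\le3),\qquad s=s_3,\qquad T=\nu^{-6}s^{-2},\qquad\delta=\nu^{-100},\qquad\omega=\nu^{-68}.$$

**Algorithm 3.1 (WALK).**

1. Draw a random walk $U_0=0,U_1,\dots$ with independent $\mathcal N(0,s^2I)$ increments. Draw $\tau$ independently and uniformly from $\{T+1,\dots,2T\}$.
2. Put $c_t=c-U_\tau+U_t$, $f_t(z)=\frac12z^\top Qz+c_t^\top z$ and $z_0=0$.
3. For $t=1,\dots,\tau$, choose the point among $z_0,\dots,z_{t-1}$ with least $f_t$. From it run **PG** on $f_t$, with all pairs released and tolerance $\delta$. Call the result $(z_t,\sigma_t)$.
4. Return $(z_\tau,\sigma_\tau)$.

Ties are broken by a fixed rule. Since $c_\tau=c$, the last stage works on the given problem. In this section a subscript $t$ denotes time.

**Proposition 3.2.** *Under (3.1), the following holds with probability at least $1-3/\nu$. Algorithm 3.1 uses at most $\nu^{p_0}$ operations, where $p_0$ is an absolute constant. Its output $(z,\sigma)$ is greedy on every pair and has residual of norm at most $\delta$. At most $N/\log_2^3\nu+3$ indices satisfy $|w_a(z)|\le\omega$.*

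We first study the *forward process*, in which $c_t=c'+U_t$ for a fixed vector $c'$ with $\|c'\|\le2\nu$. We continue it to time $3T$. Here $z_t$ depends only on $U_1,\dots,U_t$, and $\tau$ is independent of the process.

**Lemma 3.3.** *In the forward process, $\mathbb E\|z_\tau-z_{\tau-k}\|\le\nu^{10}s\sqrt k$ for $1\le k\le T$.*

*Proof.* Since $f_t(z_t)\le f_t(0)=0$, we have $\|z_t\|\le2\|c_t\|/\mu$, so all the expectations below are finite. Put $\phi_t=\mathbb Ef_t(z_t)$. For $r<t$, step 3 gives

$$\Delta(r,t):=f_t(z_r)-f_t(z_t)\ge0.$$

The increment $U_t-U_r$ is centered and independent of $z_r$, so $\mathbb E\Delta(r,t)=\phi_r-\phi_t$. Thus $\phi_t$ is nonincreasing, and

$$\phi_0-\phi_{3T}\le\mathbb E\|c_{3T}\|^2/(2\mu)\le3\nu^3.$$

Given the walk up to time $t$, the difference $f_{t+k}(z_{t-k})-f_{t+k}(z_t)$ is Gaussian with standard deviation $s\sqrt k\,\|z_t-z_{t-k}\|$. Its absolute value is at most $\Delta(t-k,t+k)+\Delta(t,t+k)$. Hence

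$$\sqrt{2/\pi}\;s\sqrt k\;\mathbb E\|z_t-z_{t-k}\|\le2(\phi_{t-k}-\phi_{t+k}).$$

Sum over $t=T+1,\dots,2T$. Each one-step decrease of $\phi$ is counted at most $2k$ times, so

$$\mathbb E\|z_\tau-z_{\tau-k}\|\le\sqrt{8\pi}\,\frac{3\nu^3}{Ts^2}\,s\sqrt k\le\nu^{10}s\sqrt k.\qquad∎$$

*Proof of Proposition 3.2.* Consider the forward process, and write $w_t=(I-Q)z_t-c_t$. Define

$$t_\ell=\tau-(s_\ell/s)^2,\qquad R_\ell=\nu^{13}s_\ell,\qquad J_\ell=\{a:\ |w_{t_\ell,a}|\le R_\ell\}.$$

By Lemma 3.3 and Markov's inequality, outside an event of probability $8/\nu^2$ both $\|z_\tau-z_{t_\ell}\|$ and $\|U_\tau-U_{t_\ell}\|$ are at most $\nu^{12}s_\ell$ for all four values of $\ell$. We work on this event. On it,

$$\|z_\tau-z_{t_\ell}\|\le R_\ell/4,\qquad\|w_\tau-w_{t_\ell}\|\le R_\ell/4.\tag{3.2}$$

Let $A$ be the support of $\Pi_{\sigma_\tau}w_\tau$ and $P_A$ the coordinate projection. Then $z_\tau=P_Aw_\tau+e$ with $\|e\|\le\delta$.

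Fix $\ell\le2$. We claim that $A\setminus J_\ell$ is determined at time $t_\ell$. Let $a\notin J_\ell$. The nonnegative number $z_{t_\ell,a}$ is within $\delta$ of either $0$ or $w_{t_\ell,a}$, so it either exceeds $R_\ell/2$ or is at most $\delta$. In the first case $z_{\tau,a}>\delta$, so $a\in A$. In the second case $z_{\tau,a}\le R_\ell/4+\delta$ while $|w_{\tau,a}|>3R_\ell/4$, so $a\notin A$.

By (3.2), every $a\in J_{\ell+1}$ satisfies $|w_{\tau,a}|\le2R_{\ell+1}$ and belongs to $J_\ell$. Put $j=|J_\ell|$ and $d=\lceil j/\log_2\nu\rceil+1$. Suppose that $J_{\ell+1}$ contains a set $B$ of $d$ indices. The identity

$$c_\tau=\big((I-Q)P_A-I\big)w_\tau+(I-Q)e$$

places $c_\tau$ within distance $4\sqrt NR_{\ell+1}+\delta\le\nu^{-6}s_\ell$ of the subspace

$$\big((I-Q)P_A-I\big)\{w:\ w_B=0\}.$$

This subspace has codimension at least $d$.

Condition on $\tau$ and on the walk up to $t_\ell$. There are at most $4^j$ possible choices of $(A,B)$, and $c_\tau$ is Gaussian with covariance $s_\ell^2I$. The probability of lying that close to one of the subspaces is at most $4^j\nu^{-6d}\le\nu^{-6}$.

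Outside three such events we have $|J_{\ell+1}|\le|J_\ell|/\log_2\nu+1$ for $\ell=0,1,2$. Hence $|J_3|\le N/\log_2^3\nu+3$. By (3.2), every index with $|w_{\tau,a}|\le\omega$ lies in $J_3$.

Doob's inequality gives $\max_{t\le2T}\|c_t\|\le3\nu$ except with probability $2N\nu^{-8}$. In that case each call of **PG** makes at most $18\nu^3\delta^{-2}$ updates. So the forward process has all the stated properties at time $\tau$ with probability at least $1-1/\nu$.

Algorithm 3.1 is this process with $c'=c-U_\tau$. For fixed $(U,\tau)$, the laws of $c-U_\tau$ and $c$ differ in total variation by at most $\nu\|U_\tau\|$. The mean of this bound is at most $\sqrt{2N}\nu^{-2}\le1/\nu$. At this cost we may take $c'$ to have the law of $c$ and to be independent of $(U,\tau)$. Finally, Chebyshev's inequality gives $\Pr(\|c\|>2\nu)\le N/\nu^2\le1/\nu$. ∎

## 4. Polynomial complexity on random problems

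### 4.1. Reduced Hessians

For disjoint index sets $A$ and $J$, write

$$Q_{J|A}=Q_{JJ}-Q_{JA}Q_{AA}^{-1}Q_{AJ}.$$

Its spectrum lies in $[\mu,\frac12]$.

**Definition 4.1.** The matrix $Q$ is *$h$-dispersed* if, for all disjoint $A$ and $J$ with $J\ne\emptyset$,

$$Q_{J|A}=\frac{\operatorname{tr}Q_{J|A}}{|J|}\,I+K+E,\qquad\|K\|_F\le h,\qquad\|E\|\le h\sqrt{|J|/N},$$

for some symmetric $K$ and $E$.

The sets $A$ and $J$ will be chosen by an algorithm that has seen $Q$, so all of them must be covered. The term $K$ absorbs the effect of this choice.

**Proposition 4.2.** *Let $N\ge3$. Let $Q$ be random with spectrum in $[\mu,\frac12]$, and suppose $OQO^\top$ has the law of $Q$ for every orthogonal $O$. Then $Q$ is $(C_0/\mu)$-dispersed with probability at least $1-e^{-N}$, where $C_0$ is an absolute constant.*

*Proof.* Conditioning on the spectrum, write $Q=O\Lambda O^\top$ with $O$ uniform on $SO(N)$. We use concentration of measure [16, Theorem 5.17]: if $\varphi$ is $L$-Lipschitz on $SO(N)$ for the Frobenius norm, then

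$$\Pr(|\varphi-\mathbb E\varphi|>t)\le2e^{-c_0Nt^2/L^2},\tag{4.1}$$

where $c_0>0$ is an absolute constant.

Fix $A$ and $J$, and put $j=|J|$. Let $Y=((Q^{-1})_{A^cA^c})^{-1}$, so that $Q_{J|A}=Y_{JJ}$. In the Frobenius norm, $O\mapsto Q^{-1}$ is $(2/\mu)$-Lipschitz, and inversion is $\frac14$-Lipschitz on matrices $\succeq2I$. Hence $O\mapsto Y$ is $(1/\mu)$-Lipschitz. The law of $Y$ is invariant under orthogonal conjugation, so $\mathbb EY=\alpha I$ for some $\alpha$. Put $X=Y_{JJ}-\alpha I$.

Apply (4.1) to $v^\top Xv$ for $v$ in a $\frac14$-net of the unit sphere with at most $9^j$ points. For a large absolute constant $C_1$, this gives

$$\|X\|\le\rho_0:=C_1\mu^{-1}\sqrt{j/N}$$

with probability at least $\frac12$.

Let $\varphi$ be the Frobenius distance from $X$ to the symmetric matrices of spectral norm at most $\rho_0$. It is $(1/\mu)$-Lipschitz and vanishes with probability at least $\frac12$. By (4.1), its mean is $O(\mu^{-1}N^{-1/2})$. A second application of (4.1) gives $\Pr(\varphi>C_2/\mu)\le e^{-3N}$ for an absolute constant $C_2$.

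There are at most $3^N$ choices of $(A,J)$. With probability at least $1-e^{-N}$, every $X$ therefore equals $K+E$ with $\|K\|_F\le C_2/\mu$ and $\|E\|\le\rho_0$. Replace $K$ and $E$ by their trace-free parts. This does not increase $\|K\|_F$ and at most doubles $\|E\|$. ∎

### 4.2. The complete method

**Theorem 4.3.** *Fix $\mu$ and $h$. Let $Q$ be $h$-dispersed with $\mu I\preceq Q\preceq\frac12I$, and let $c$ satisfy (3.1) for an integer $\nu\ge N$. There is a randomized algorithm that, given $Q,c,\mu,h,\nu$, returns an exact B-stationary point of (1.2) with probability at least $1-4/\nu$, within $C(\mu,h)\,\nu^p$ operations. The exponent $p$ is an absolute constant.*

*Proof.* If $N$ is below a constant $N_0(\mu,h)$, we try all supports and test (1.3). So assume $N$ is large. Run Algorithm 3.1 and suppose that the conclusion of Proposition 3.2 holds. Denote the output by $(z,\sigma)$, its residual by $e$, and put $w=w(z)$.

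*The reduced problem.* Let $J$ be the union of the blocks containing an index with $|w_a|\le\omega$. Then $|J|\le2N/\log_2^3N+6$. Put

$$A=\{a\in\sigma\setminus J:\ w_a>0\},$$

and let $Z$ consist of the remaining indices outside $J$.

For $y\in\mathbb R^J$, let $L(y)$ minimize $f$ over the points that equal $y$ on $J$ and zero on $Z$. The map $L$ is affine and $(1/\mu)$-Lipschitz. The function $\tilde f=f\circ L$ has Hessian $Q_{J|A}$ and gradient $(\nabla f(L(y)))_J$. We minimize it subject to the constraints of the blocks in $J$. If $J$ is empty, this stage is skipped.

By dispersion, $Q_{J|A}$ has a splitting (2.1) with $D$ scalar and

$$\|E\|\le h\sqrt{|J|/N}=O(\log^{-3/2}N).$$

This is below $\rho_*$ for large $N$, because $\rho_*$ is of order $1/\log N$. To compute a splitting, subtract the mean eigenvalue and let $E$ be the resulting matrix with its eigenvalues clipped to $[-\rho_*,\rho_*]$. This choice minimizes $\|K\|_F$, so $\|K\|_F\le h$.

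*The starting point.* We have $z_Z=e_Z$ and $(\nabla f(z))_A=e_A$. Solving for the $A$-coordinates of $L(z_J)$ gives

$$\|L(z_J)-z\|\le\eta:=2\delta/\mu.$$

Hence $\tilde w=z_J-\nabla\tilde f(z_J)$ satisfies $\|\tilde w-w_J\|\le\eta$.

Keep the branch of $\sigma$ on the pairs with $|w_i|\ge15\eta$. It is safe for $\tilde w$, since

$$|w_i|/\sqrt2-\eta\ge0.6(|w_i|+\eta).$$

On the other pairs choose the greedy branch for $\tilde w$. The resulting residual has norm at most $\delta+\eta+16\eta\sqrt N\le18\eta\sqrt N$.

Start Algorithm 2.3 from $z_J$ with this piece and $\varepsilon_1=18\eta\sqrt N/\theta$. By Theorem 2.4 it converges to a B-stationary point $y^*$ of the reduced problem. The point $z^*=L(y^*)$ satisfies

$$\|z^*-z\|\le\eta+8\Gamma\varepsilon_1/\mu^2\le C(\mu,h)\,\delta\sqrt N\log N<\omega/2$$

for large $N$. Hence also $\|w(z^*)-w\|<\omega/2$.

*Stationarity for the full problem.* Conditions (1.3) hold on the blocks in $J$ because they hold for $y^*$. For $a\in A$ we have $z_a^*>\omega/2-\delta>0$ and $\xi_a^*=0$, and the partner of $a$, if there is one, lies in $Z$.

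Every other block lies entirely in $Z$. Its member in $\sigma$ has $w_a<-\omega$, and by greediness so does its partner. Therefore $\xi^*=-w(z^*)>0$ on that block. So $z^*$ is feasible and B-stationary.

*Exact termination.* For any index set $B$, each entry of $Q_{BB}^{-1}c_B$ is Gaussian with standard deviation at least $2/\nu$. There are at most $N2^N$ such entries. With probability at least $1-1/\nu$, all of them exceed $4^{-N}\nu^{-2}$ in absolute value. In particular, so do the positive entries of $z^*$.

After $O(N+\log\nu)$ rounds of Algorithm 2.3, the error is below half this number. Thresholding then gives the support of $z^*$, and one linear system gives $z^*$. ∎

*Proof of Theorem 1.1.* By [7, Theorem II.13], the singular values of $P$ lie in $[1-\sqrt{N/n}-t,\ 1+\sqrt{N/n}+t]$ except with probability $2e^{-nt^2/2}$. Taking $t=\gamma/4$ places them in $[\gamma/4,3]$. On this event

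$$Q=\frac{\gamma^2}{32\kappa}(P^\top H^{-1}P)^{-1}$$

has spectrum in $[\mu,\frac12]$ with $\mu=\gamma^2/(288\kappa)$.

Both the event and the law of $P$ are invariant under $P\mapsto PO$ for orthogonal $O$. So Proposition 4.2 applies to the conditional law of $Q$. The cases $N\le2$ are handled by enumeration.

Given $P$, the vector $c=-Q(u-P^\top H^{-1}b)$ is Gaussian. Its mean has norm at most $2\nu$, and its covariance lies between $\mu^2\nu^{-2}I$ and $I$. Apply Theorem 4.3 with $\lceil2\nu/\mu\rceil$ in place of $\nu$, and recover $x$ from $z$ by solving a linear system. ∎

**Remark 4.4.** Suppose all $m$ blocks are pairs, $Q$ is orthogonally invariant, and $c$ is an independent standard Gaussian vector. Fix a support $B$ containing at most one index from each pair, and consider the candidate $z_B=-Q_{BB}^{-1}c_B$.

Changing the signs of coordinates preserves the law of $(Q,c)$. It changes the corresponding signs of $z_B$ and of the multipliers outside $B$, all of which are almost surely nonzero. The candidate therefore satisfies (1.3), with support exactly $B$, with probability $2^{-|B|}4^{-(m-|B|)}$. Summing over all $B$ gives $(5/4)^m$. Summing over the supports within one piece gives $(3/4)^m$.

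## 5. Hardness at bounded condition number

We use the following result of [10]. Given a rational quadratic $\varphi(x)=\frac12x^\top Wx+q^\top x$ and $\eta>0$ written in binary, it is CLS-hard to find $x\in[0,1]^n$ such that, for every $i$,

$$x_i>0\Rightarrow\partial_i\varphi(x)\le\eta,\qquad x_i<1\Rightarrow\partial_i\varphi(x)\ge-\eta.\tag{5.1}$$

**Theorem 5.1.** *Finding a B-stationary point of (1.2) with rational data is CLS-hard, even when $Q$ is positive definite with condition number at most 120.*

*Proof.* Put $\lambda=\frac7{25}$, $B=\frac{24}{25}$ and $g=\frac43$, so that $B=g(1-\lambda)$ and $Bg=1+\lambda$. Put $a_k=\frac12(\frac23)^k$, so that $2a_k=ga_{k-1}$.

To each singleton variable $x_i\ge0$ attach $L$ complementary pairs $(z_k',z_k'')$. Suppressing $i$, write

$$p_0=x_i,\qquad p_k=z_k'+z_k'',\qquad d_k=z_k'-z_k'',\qquad y_k=p_k-a_k.$$

On the feasible set $p_k=|d_k|$ for $k\ge1$. Define

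$$\Psi_i=\tfrac\lambda2p_0^2+\sum_{k=0}^{L-1}\left(\tfrac12y_k^2-By_kd_{k+1}+\tfrac12d_{k+1}^2-\lambda a_kp_k\right)+\tfrac12p_L^2,$$

and let $f=\varepsilon\varphi+\sum_i\Psi_i$, where $0<\varepsilon\|W\|\le\frac1{50}$.

In the coordinates $(p,d)$, the Hessian consists of $2\times2$ blocks with eigenvalues $1\pm B$ and scalar blocks equal to 1, plus $\lambda I+\varepsilon W$ on the $x$-variables. Its spectrum lies in $[0.04,2.26]$. The change to the original coordinates has singular values $1$ and $\sqrt2$, so the condition number is at most 113.

Consider a B-stationary point and one chain. Put

$$e_k=(1+\lambda)y_k-Bd_{k+1}\quad(k<L),\qquad e_L=(1+\lambda)p_L.$$

Then $\partial\Psi_i/\partial p_0=e_0$. For $k\ge1$ we have $\partial\Psi_i/\partial p_k=e_k-\lambda p_k$ and $\partial\Psi_i/\partial d_k=d_k-By_{k-1}$. If $d_k\ne0$ has sign $\varsigma$, condition (1.3) gives

$$p_k=\varsigma gy_{k-1}-\frac{e_k}{1-\lambda},\qquad e_{k-1}=\varsigma ge_k.\tag{5.2}$$

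If $d_k=0$, it gives $B|y_{k-1}|\le e_k$. In both cases $|e_{k-1}|\le g|e_k|$.

Put $t_k=p_k-2a_k$. We show by backward induction that

$$t_k>0\ \Longrightarrow\ e_k\ge2\lambda t_k.\tag{5.3}$$

This is clear for $k=L$, and for $k<L$ when $d_{k+1}\le0$. If $d_{k+1}>0$, then $e_k=(1+\lambda)t_k-Bt_{k+1}$, which settles the case $t_{k+1}\le0$. In the remaining case, (5.2) and the induction hypothesis give $e_k\ge2\lambda gt_{k+1}$. Thus $Bt_{k+1}\le(1-\lambda)e_k/(2\lambda)$, and (5.3) follows.

Suppose $x_i\le1$, so that $|y_0|\le a_0$. If $|y_{k-1}|\le a_{k-1}$ and $t_k>0$, then (5.2) and (5.3) give $p_k<ga_{k-1}=2a_k$, a contradiction. So $|y_k|\le a_k$ for all $k$, and

$$|e_0|\le g^L(1+\lambda)\,2a_L\le2(8/9)^L.$$

Stationarity in $x_i$ says that $\varepsilon\partial_i\varphi(x)+e_0\ge0$, with equality if $x_i>0$. If $x_i>1$, then (5.3) gives $\partial_i\varphi(x)<0$ and $x_i-1\le2\varepsilon|\partial_i\varphi(x)|$.

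Let $\hat x_i=\min\{x_i,1\}$, and let $R$ bound $\|\nabla\varphi\|$ on the cube. Then

$$\|x-\hat x\|\le2\varepsilon(R+\|W\|\,\|x-\hat x\|),$$

so $\|x-\hat x\|\le3\varepsilon R$. Hence $\hat x$ satisfies (5.1) with tolerance $3\varepsilon R\|W\|+2(8/9)^L/\varepsilon$. This is at most $\eta$ for some $\varepsilon$ of polynomial bit length and some polynomially bounded $L$. ∎

## 6. Conclusion

For strongly convex quadratic MPECs with bounded condition number, exact B-stationarity is CLS-hard in the worst case. It is attainable in polynomial time, with high probability, when the constraint gradients are Gaussian, their number is at most a fixed fraction of $n$ below one, and the constant terms carry inverse polynomial noise. The algorithm uses only projections onto pieces, linear algebra and comparisons of slacks with multipliers. The step that makes it exact is the freezing rule of Section 2, which is deterministic and needs no strict complementarity.

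We have not treated linear or nonconvex objectives, or problems with more constraint functions than variables. It also remains open whether the bound $\rho_*$ in Theorem 2.4 can be replaced by a positive constant depending only on $\mu$ and $h$.
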